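# A Generic Stabilizing Linear Attitude Controller Can Be Geometrized on SO(3) If and Only If Its Rate Loop Is Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear attitude compensator is geometrized by replacing its small-angle input with an attitude error vector, a memoryless function of the rotation matrix. Aslam et al. gave sufficient conditions for almost global asymptotic stability (AGAS) with two particular error vectors. This paper determines, outside a null set of compensators, when *some* error vector succeeds. We assume exact cancellation of the gyroscopic and reference terms and a compensator that stabilizes the linearized system. If the rate loop has a pole in the open right half-plane, no error vector gives AGAS. If the rate loop is asymptotically stable and a generic condition on phase crossovers holds, a polynomial error vector gives AGAS, robustly to small changes of the loop matrices. The compensator, its order and the linearized closed loop are unchanged, and conditionally stable designs are included. The proof establishes existence and gives no bound on degree or settling time. If the rate loop is stable, the attitude loop tolerates every gain reduction, and its low-frequency gain has positive definite symmetric part, the gradient of a configuration error function suffices.

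## 1 Introduction

Continuous time-invariant feedback cannot globally stabilize the attitude of a rigid body [5], so smooth control on SO(3) aims for almost global asymptotic stability (AGAS). Such guarantees are known for PD and PID laws [14, 10, 15]. Cascades with a dynamic rate controller are treated in [13]. Practical designs, however, are usually made on a linearized model and can have high order in both loops.

Aslam, Khan, Haydar, Akhtar and Riaz [1] carry such a design to SO(3) by *geometrization*: the compensator is kept, and its angle input is replaced by an attitude error vector. They give linear matrix inequalities (LMIs) that certify AGAS for two error vectors, and they point out that others could be used. When the LMIs fail, it remains unknown whether the fault lies with the certificate, the error vector or the compensator.

This paper asks which compensators can be geometrized at all. Generically, the answer depends only on the *rate loop*, the linear system obtained by setting the attitude input to zero. A stabilizing compensator with an exponentially unstable rate loop cannot be geometrized. One with an asymptotically stable rate loop can, provided its phase crossovers are nondegenerate (Theorem 1). Outside a null set, the question therefore reduces to an eigenvalue test (Corollary 1).

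The closest general results concern global stabilization with prescribed local behavior [18, 9, 2, 3]. They use full-state feedback or add controller states. Here the only freedom is a static function of the attitude, which enters through a fixed matrix. It cannot depend on the angular velocity or the compensator state.

The main difficulty is conditional stability. A continuous error vector is bounded, so its effective gain must fall as the error grows. Yet every path of matrix gains from the design value to low gain may pass through unstable gains (Section 5). We use this instability to prevent unwanted attractors. The error vector has the design gain near the identity and unstable gains on a nested family of larger scales. One trajectory is threaded through these scales, and a slow rotation delivers almost every solution to its neighborhood.

Several tools are borrowed. Chain recurrence is due to Conley [7] and was used to study AGAS in [19]. The slow dynamics are those of low-gain integral control [8], written in a forwarding coordinate [16]. Inserting a compact modification into a uniform flow is the idea behind Wilson's plugs [20].

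Section 2 collects the dynamical tools and Section 3 states the problem. Section 4 proves the results, Section 5 gives three examples, and Section 6 lists what remains open.

## 2 Preliminaries

We write $x^\times y=x\times y$, with inverse map $\vee$, and $a_1,a_2,a_3$ for the standard basis of $\mathbb R^3$. The letter $c$ denotes positive constants that may change between occurrences. "Null" means of Lebesgue measure zero. We use the dimension theory of semialgebraic sets [6]. In particular, removing a closed semialgebraic set of codimension at least two from a connected manifold leaves it connected.

A nonempty compact invariant set $S$ of a flow $\varphi$ is *chain transitive* if the following holds. For all $x,y\in S$ and $\delta,T>0$, there are points $x=x_0,\dots,x_k=y$ of $S$, with $k\ge1$, and times $t_i\ge T$ such that $\operatorname{dist}(\varphi^{t_i}(x_i),x_{i+1})<\delta$.

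**Lemma 1** (see [7, 4, 12]).

(a) The limit set of a bounded forward orbit is chain transitive.

(b) A chain transitive set $S$ is connected, and the flow on $S$ has no proper attractor. Hence, if $S$ meets the basin of an asymptotically stable equilibrium, it equals that equilibrium. Likewise, if a smooth function $W$ has $\dot W<0$ on $S\cap\{W=l\}$, this intersection is empty.

(c) If a chain transitive set properly contains a hyperbolic equilibrium, it contains other points of both its stable and its unstable manifold.

(d) Let $S_i$ be chain transitive for $\varphi_i$ and converge to $S$ in the Hausdorff metric. Suppose that $\operatorname{dist}(\varphi_i^t(x),\varphi^t(x))\to0$ uniformly for $x\in S_i$ and bounded $t\ge0$. Then $S$ is chain transitive for $\varphi$.

Part (d) follows by approximating chains whose times lie in $[T,2T]$. Recall also that a uniformly bounded sequence of nonempty compact sets has a Hausdorff convergent subsequence.

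**Definition 1.** A compact invariant set $S$ is *thin* in either of two cases.

1. It is a hyperbolic equilibrium or periodic orbit with an unstable direction.
2. In a chart containing $S$, there are constants $\vartheta>1$, $c>0$ and a quadratic form $Q$ taking some positive value such that
$$Q(\varphi^1(x)-\varphi^1(y))\ge\vartheta\,Q(x-y)+c|x-y|^2\tag{1}$$
for all $x,y$ in a neighborhood of $S$.

A flow with a distinguished equilibrium is *clean* if every other chain transitive set is thin and does not contain that equilibrium.

**Lemma 2.**

(a) The points with a bounded forward orbit and a thin limit set form a null set.

(b) Let $S$ be thin for $\varphi$, and let $\varphi_i\to\varphi$ in $C^1([0,1]\times U)$ for a neighborhood $U$ of $S$. Then compact $\varphi_i$-invariant sets $S_i\to S$ are thin for large $i$.

(c) Let a flow be clean with respect to a hyperbolic sink. Consider vector fields that share this equilibrium and converge to the given one in $C^1_{\rm loc}$. For large $i$, any fixed compact subset of the basin lies in the perturbed basin, and every chain transitive set in a fixed compact region is either the sink or thin.

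*Proof.* (a) Let (1) hold on a bounded neighborhood $U$. Two points whose forward orbits stay in $U$ satisfy $Q(x-y)\le0$, since otherwise this quantity would grow geometrically. Each line in a direction where $Q>0$ therefore contains at most one such point. By Fubini's theorem these points form a null set. In the first case of Definition 1, the stable manifold theorem gives the same conclusion. We may take $U$ to be a finite union of members of a countable base. Taking preimages under $\varphi^k$, $k\in\mathbb N$, proves (a).

(b) On a smaller neighborhood, the Lipschitz constant of $\varphi_i^1-\varphi^1$ tends to zero, so (1) persists. A hyperbolic orbit also persists, and remains the only complete orbit in a fixed neighborhood.

(c) A quadratic Lyapunov function gives a fixed neighborhood that is attracted for all large $i$. Continuous dependence then proves the first claim. For the second, take a Hausdorff limit of counterexamples. By Lemma 1(d) the limit is the sink or is thin. Lemma 1(b), or part (b) above, gives a contradiction. ∎

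## 3 Problem Formulation

Let $R\in\mathrm{SO}(3)$ and $\omega\in\mathbb R^3$ be the attitude and velocity tracking errors, and let $J$ be the inertia matrix. With the cancellation torque of [1], a geometrized compensator of order $n$ gives
$$\dot R=R\omega^\times,\qquad J\dot\omega=C_Kx_K+D_\theta e(R)+D_\omega\omega,\qquad \dot x_K=A_Kx_K+B_\theta e(R)+B_\omega\omega .$$
Setting $z=(\omega,x_K)$, we obtain
$$\dot R=R(Cz)^\times,\qquad \dot z=Az+Be(R),\tag{2}$$
where
$$A=\begin{bmatrix}J^{-1}D_\omega&J^{-1}C_K\\ B_\omega&A_K\end{bmatrix},\qquad B=\begin{bmatrix}J^{-1}D_\theta\\ B_\theta\end{bmatrix},\qquad C=\begin{bmatrix}I&0\end{bmatrix}.$$
The matrix $A$ describes the rate loop. Theorems 1 and 2 use only the form (2), and hold for any triple $(A,B,C)$ with three inputs and three outputs.

An *error vector* is a smooth map $e:\mathrm{SO}(3)\to\mathbb R^3$ with $e(\exp\xi^\times)=\xi+O(|\xi|^2)$. The chordal vector $e_R=\frac12(R-R^\top)^\vee$ is an example. For a gain $K\in\mathbb R^{3\times3}$, define
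$$M(K)=\begin{bmatrix}0&C\\ BK&A\end{bmatrix},\qquad L(s)=-\frac1sC(sI-A)^{-1}B .$$
Thus $L$ is the attitude loop gain, and
$$\Delta_K(s):=\det(sI-M(K))=s^3\det(sI-A)\det(I+L(s)K).\tag{3}$$
Every error vector gives the same linearization $M(I)$. We call the compensator *stabilizing* if $M(I)$ is Hurwitz.

**Problem 1.** Determine which stabilizing compensators are *geometrizable*. This means that, for some error vector, the equilibrium $(I,0)$ of (2) is asymptotically stable and attracts all initial states outside a null set.

The positive result uses the following condition.

**Assumption 1** (nondegenerate phase crossovers). If $\nu>0$ and the matrix $L(j\nu)$ is real and nonzero, then $\frac{d}{d\nu}\operatorname{Im}L(j\nu)\ne0$, and $L(j\nu')\ne L(j\nu)$ for every other $\nu'>0$.

**Remark 1.** For a generic compensator, $L(j\nu)$ is never a real matrix (see Corollary 1). For three identical decoupled axes, the assumption says that the Nyquist curve meets the real axis, away from the origin, transversally and at distinct points.

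## 4 Main Results

In Sections 4.1–4.4, $A$ and $M(I)$ are Hurwitz and Assumption 1 holds. Lemmas 3, 5 and 6 do not use Assumption 1.

We first work with the *flat system*
$$\dot\xi=Cz,\qquad\dot z=Az+Bf(\xi),\tag{4}$$
whose state is $X=(\xi,z)$ and whose input matrix is $\mathcal B=\operatorname{col}(0,B)$. Feedbacks $f$ are smooth and globally Lipschitz, with $f(0)=0$. We call $f$ clean if (4) is clean with respect to $X=0$. Replacing $f$ by $rf(\cdot/r)$, with $r>0$, multiplies solutions by $r$ and preserves this property.

By (3) at $s=0$, the low-frequency gain $G=CA^{-1}B$ is invertible. Hence
$$Z(s):=L(s)^{-1}=sG^{-1}+O(s^2).$$
Let $\mathcal Z$ be the finite set consisting of $0$, the eigenvalues of $A$ and the zeros of $\det L$. For $\lambda\notin\mathcal Z$, the eigenvectors of $M(K)$ with eigenvalue $\lambda$ are
$$(v,(\lambda I-A)^{-1}BKv),\qquad\text{where } Kv=-Z(\lambda)v,\quad v\neq0.\tag{5}$$

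Equation (3) also gives the *low-gain spectrum*. If $K=\epsilon K_1+O(\epsilon^2)$, three eigenvalues of $M(K)$, divided by $\epsilon$, tend to those of $-GK_1$. The others tend to those of $A$. Finally, solutions of (4) satisfy
$$\frac{d}{dt}(\xi-CA^{-1}z)=-Gf(\xi).\tag{6}$$

**Lemma 3.** A feedback that is clean for the minimal part of $(A,B,C)$ is clean for $(A,B,C)$.

*Proof.* The Kalman decomposition adds an autonomous stable state $z_u$, and a stable state $z_o$ that affects no other state. On a chain transitive set $z_u=0$, and the set projects to a chain transitive set of the minimal system.

A hyperbolic orbit, including the origin, has a unique bounded lift, and the added directions are stable. If (1) holds for the projection, it holds near the lifted set for $Q-\kappa^{-1}|z_u|^2-\kappa|z_o|^2$. Here $\kappa$ is small and the Euclidean norms are chosen so that the two stable blocks contract. ∎

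We may therefore take $(A,B,C)$ minimal until the end of Section 4.4. Since $G$ is invertible, the Hautus test shows that $(M(K),\mathcal B)$ is controllable. The state $X$ is also observable from $\xi$.

### 4.1 The Space of Gains

Call $K$ *hyperbolic* if $M(K)$ has no eigenvalue on the imaginary axis. Call it a *simple crossing* if its only such eigenvalues are a simple zero or a simple conjugate pair, whose real part has nonzero differential with respect to $K$. Let $\mathcal D$ be the closed set of gains of neither kind. Let $\mathcal U$ be the open set of gains for which $M(K)$ has an eigenvalue with positive real part.

**Lemma 4.** The set $\mathcal U$ is nonempty and connected. The nonhyperbolic gains have dimension at most $8$, and $\dim\mathcal D\le7$.

*Proof.* Fix $\epsilon>0$ outside $\mathcal Z$. The set $\{K:\det(K+Z(\epsilon))=0\}$ is star-shaped and lies in $\mathcal U$. Given $K\in\mathcal U$, let $v$ be the first component of an unstable eigenvector. Because the dimension is three, some real $q\ne0$ is orthogonal to both $\operatorname{Re}v$ and $\operatorname{Im}v$. Move $Kq$ linearly to $-Z(\epsilon)q$, keeping $K$ fixed on $q^\perp$. The unstable eigenvector persists, which proves connectedness.

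Call $\nu>0$ *regular* if $L(j\nu)$ and $\operatorname{Im}L(j\nu)$ are invertible. Small $\nu$ are regular, so by rationality only finitely many are not. We treat three families of nonhyperbolic gains. We use the fact that a real polynomial $P$ has no imaginary root if the resultant of $P(s)$ and $P(-s)$ is nonzero, and that this resultant is nonzero when $P$ is Hurwitz.

*A zero eigenvalue.* These gains form the irreducible hypersurface $\det K=0$. The polynomial $\Delta_K(s)/s$ is Hurwitz at $K=\epsilon G^{-1}\operatorname{diag}(0,1,1)$ for small $\epsilon$. Its resultant therefore vanishes only in dimension at most $7$. Elsewhere zero is simple, $K$ has rank two, and $\det K$ has nonzero differential. The crossing is thus simple.

*A regular frequency.* In (5) with $\lambda=j\nu$, the vectors $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent. Otherwise we could take $v$ real, and $v=-L(j\nu)Kv$ would force $Kv=0$ and then $v=0$. Hence $K$ is a rational function of the ten real parameters
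$$(\nu,v,b),\qquad b=K(\operatorname{Re}v\times\operatorname{Im}v).$$
Each gain arises from a two-dimensional family of rescalings of $v$.

For $\nu=\epsilon$, $v=a_1+ja_2$ and $b=-Z(-\epsilon)a_3$, the three small eigenvalues are $\pm j\epsilon$ and $-\epsilon$. So $\Delta_K(s)/(s^2+\nu^2)$ is Hurwitz there. The family therefore has dimension at most $8$, and the resultant vanishes on gains of dimension at most $7$. At the remaining gains the crossing is simple, because (5) lets us move $\lambda$ freely by changing $K$ smoothly.

*An irregular frequency.* We may assume $L(j\nu)\ne0$. The polynomial $d_\nu(K)=\det(I+L(j\nu)K)$ is irreducible over $\mathbb C$, since a rank factorization of $L(j\nu)$ turns it into a generic determinant. Its constant term is $1$ and its linear term is $\operatorname{tr}(L(j\nu)K)$. Distinct matrices therefore give coprime polynomials.

If $L(j\nu)$ is not real, the real zeros of $d_\nu$ are also zeros of $d_{-\nu}$, and have dimension at most $7$.

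If $L(j\nu)$ is real, Assumption 1 and the preceding cases show that other imaginary eigenvalues occur on $\{d_\nu=0\}$ only in dimension at most $7$. The same bound holds for the singular points of this hypersurface. It remains to show that the real polynomial
$$\operatorname{Re}\,\partial_s\det(I+L(s)K)\big|_{s=j\nu}$$
does not vanish identically on it. Wherever it is nonzero, implicit differentiation gives a simple crossing. Now $\operatorname{Re}L'(j\nu)=\frac d{d\nu}\operatorname{Im}L(j\nu)\ne0$. So we can take $K=bq^\top$ with $q^\top L(j\nu)b=-1$ and $q^\top\operatorname{Re}L'(j\nu)\,b\ne0$. ∎

### 4.2 Bridges Between Gains

A *bridge from $K$ to $K'$*, where both gains are hyperbolic, is a feedback equal to $K\xi$ near the origin and to $K'\xi$ outside a ball. Its compact invariant sets lie in a ball of radius $c\sup|f(\xi)-K'\xi|$, by hyperbolicity of $M(K')$.

We also use feedbacks equal to a nonzero constant outside a ball of radius $\rho_0$. On their compact invariant sets,
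$$|z|\le c\sup|f|,\qquad|\xi|\le\rho_0+c\sup|f|.\tag{7}$$
The first bound holds because $A$ is Hurwitz. For the second, (6) shows that $\xi-CA^{-1}z$ moves with constant nonzero velocity during each excursion outside the ball. Each excursion is therefore finite, and this vector stays between its two endpoint values.

**Lemma 5** (insertion). Let $f_1$ be a clean bridge from $K$ to $K'$. Let $f_2$ be clean, equal to $K'\xi$ near the origin, and of one of the two types above. Then
$$f_r(\xi)=f_2(\xi)+rf_1(\xi/r)-K'\xi$$
is clean for all small $r>0$. The same holds for $f_r+g_r$ if $g_r\to0$ in $C^1$, with support in a fixed compact set not containing the origin.

*Proof.* The inserted term is $O(r)$, has uniformly bounded derivative, and is supported in $|\xi|\le cr$. Suppose chain transitive sets $S_i$ violate the claim for $r_i\to0$. They are uniformly bounded, so a subsequence tends to a chain transitive set $S$ of $f_2$.

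If $S=\{0\}$, the feedback equals $r_if_1(\cdot/r_i)$ near $S_i$ for large $i$. This contradicts the cleanness of $f_1$.

Otherwise $S$ is thin and $0\notin S$. Along any nonzero solution for $f_2$, the zeros of $\xi(t)$ are isolated, since the system is linear and observable near $\xi=0$. Take initial states converging to a nonzero state. The coefficients of the corresponding variational equations then converge boundedly, for almost every time. By Grönwall's inequality, the flows converge in $C^1([0,1]\times U)$ for a compact neighborhood $U$ of $S$ that omits the origin. By Lemma 2(b), $S_i$ is eventually thin. It also omits the origin, a contradiction. ∎

Call a gain *admissible* if it is hyperbolic or is a simple crossing in $\mathcal U$.

**Lemma 6.** For each admissible $K_0$ there is $\eta>0$ with the following property. If $\sup\|Df-K_0\|\le\eta$ and $f=K\xi$ near the origin, with $K$ hyperbolic, then $f$ is clean.

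*Proof.* The difference $Y$ of two solutions satisfies $\dot Y=M(K(t))Y$ with $\|K(t)-K_0\|\le\eta$. Let $\gamma$ be real and not the real part of an eigenvalue of $M(K_0)$. Solving Lyapunov equations on the two spectral subspaces gives a form $Q_\gamma$ such that, for small $\eta$,
$$\frac d{dt}Q_\gamma(Y)\ge2\gamma Q_\gamma(Y)+|Y|^2.\tag{8}$$
It is positive definite on the spectral subspace to the right of $\gamma$ and negative definite on the one to the left.

If $K_0$ is hyperbolic, take $\gamma=0$ and $Y=X$. A bounded complete solution is square integrable, so it tends to zero at both ends. By (8) it vanishes identically.

Otherwise, take $\gamma>0$ smaller than the absolute value of every nonzero real part. Integrating (8) gives (1), so every compact invariant set is thin. Moreover, (8) forces $Q_\gamma(X)\le0\le Q_{-\gamma}(X)$ on bounded complete solutions.

For $M(K)$, the critical eigenvalue or pair lies on one side of the imaginary axis. If it lies on the left, $Q_\gamma$ is positive definite on the unstable subspace of $M(K)$. If it lies on the right, $Q_{-\gamma}$ is negative definite on the stable subspace. Thus one of the two invariant manifolds of the origin contains no nonzero bounded complete solution. Lemma 1(c) finishes the proof. ∎

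The passage from stable to unstable gains needs a separate argument.

**Lemma 7.** Let $K_0$ be a simple crossing outside $\mathcal U$. There are clean bridges from a gain with Hurwitz $M(K)$ to a gain in $\mathcal U$, with both gains arbitrarily close to $K_0$.

*Proof.* Let $j\nu$, $\nu\ge0$, be the critical eigenvalue. Let $X_0$ be a right eigenvector, with first component $v\ne0$, and $\ell$ a left eigenvector with $\ell X_0=1$. Since the crossing is simple, there is a real matrix $H$ with $\operatorname{Re}(\ell\mathcal BHv)=1$. If $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent, use a Euclidean norm making them orthonormal. Otherwise normalize $X_0$ at the outset so that $v$ is a real unit vector.

Let $\chi$ be smooth and nondecreasing, equal to $-1$ near $0$ and to $1$ on $[2,\infty)$, with $\chi'>0$ wherever $|\chi|<1$. For small $\delta>0$, set
$$f(\xi)=K_0\xi+\delta\chi(|\xi|)H\xi .$$
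This is a bridge from $K_0-\delta H$ to $K_0+\delta H\in\mathcal U$, and the origin is a sink.

Suppose $\nu>0$. Write $X=\operatorname{Re}(\rho\,\mathrm e^{j\phi}X_0)+y$, with $y$ in the stable subspace of $M(K_0)$. In an adapted norm, for some $a>0$,
$$\tfrac d{dt}|y|\le-2a|y|+c_1\delta(\rho+|y|),\qquad\dot\rho\ge-c_1\delta(\rho+|y|).$$
Hence $u=|y|-2c_1\delta\rho/a$ satisfies $\dot u\le-au$, so $u\le0$ on bounded complete solutions. On the nonzero ones, $\rho>0$ and $\dot\phi=\nu+O(\delta)$.

Put $T=2\pi/\nu$. Between successive passages through $\phi=0$, the quantity $\log\rho$ changes by $\delta Th(\rho)+O(\delta^2)$. In the two cases for $v$, respectively,
$$h(\rho)=\chi(\rho)\qquad\text{or}\qquad h(\rho)=\frac1\pi\int_0^{2\pi}\chi(\rho|\cos\phi|)\cos^2\phi\,d\phi .$$
The error is uniform in $\rho$ because $\chi(|\xi|)\xi$ is globally Lipschitz.

The function $h$ is nondecreasing and has a unique zero $\rho_*$, with $h'(\rho_*)>0$. A passage above $\rho_*+c\delta$ would lead to unbounded growth, and a passage below $\rho_*-c\delta$ leads to the sink. So any chain transitive set other than the sink meets $\phi=0$ only within $O(\delta)$ of $(\rho_*,0)$.

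Near this point the return map is
$$(\rho,y)\mapsto(\rho+\delta P_1,\ \mathrm e^{TM(K_0)}y+\delta P_2),$$
where $P_1,P_2$ are smooth in $(\rho,y,\delta)$ and $\partial_\rho P_1\ge c$. For two complete orbits in this neighborhood, let $s_\rho$ and $s_y$ be the suprema of their coordinate differences. The first component gives $s_\rho\le cs_y$, and the second gives $s_y\le c\delta s_\rho$. So the orbits coincide.

The set is therefore a single periodic orbit. One multiplier is $1+\delta\partial_\rho P_1+O(\delta^2)>1$, and the other nontrivial multipliers lie inside the unit circle. It is thin.

If $\nu=0$, write $X=\pm\rho X_0+y$ and use the time-one map with $h=\chi$. The same estimates leave only two hyperbolic saddles. ∎

**Proposition 1.** There is a clean bridge from $I$ to every hyperbolic gain in $\mathcal U$.

*Proof.* Any two hyperbolic gains $K,K'$ close to an admissible gain are joined by the bridge
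$$K\xi+\chi_0(|\xi|)(K'-K)\xi,\tag{9}$$
where $\chi_0$ is a fixed smooth step from $0$ to $1$. This bridge is clean by Lemma 6. By Lemma 5, near an admissible gain, either all hyperbolic gains are reached from $I$ by clean bridges or none is. Since hyperbolic gains are dense, the same alternative holds on each connected open set of admissible gains.

In particular, we reach the entire component of $I$ in $\{K:M(K)\text{ is Hurwitz}\}$. By Lemma 4, some path from $I$ to $\mathcal U$ avoids $\mathcal D$. Its first point outside this component is a simple crossing, near which the stable gains form one side of a smooth hypersurface. Lemmas 7 and 5 then reach one gain in $\mathcal U$. Finally, $\mathcal U\setminus\mathcal D$ is connected and consists of admissible gains. ∎

### 4.3 Capturing a Slow Mode

The basin of the origin under such a bridge may be very narrow. We now arrange that it contains a prescribed slow trajectory.

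A *mode* is a triple $\mu=(K,\lambda,v)$ satisfying (5), with $K\in\mathcal U$, $\operatorname{Re}\lambda<0$ and $\lambda\notin\mathcal Z$, of one of two types:

- a *line mode*, in which $\lambda$ and $v$ are real;
- a *plane mode*, in which $\operatorname{Re}v$ and $\operatorname{Im}v$ are independent ($\lambda$ may be real).

These form manifolds $\mathcal G_1$ and $\mathcal G_2$, of dimensions $1+3+6=10$ and $2+6+3=11$. Let $X_\mu(t)$ be the real part of $\mathrm e^{\lambda t}$ times the eigenvector (5). A mode is *captured* if some clean bridge from $I$ to $K$ has a solution that equals $X_\mu(t)$ for all sufficiently negative $t$ and tends to the origin.

**Lemma 8.** In each $\mathcal G_i$, the modes with hyperbolic gain are dense, and those with gain in $\mathcal D$ have codimension at least two. For all but finitely many real $\lambda<0$, hyperbolic gains are also dense among the plane modes with that $\lambda$.

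*Proof.* Where $K+Z(\lambda)$ has rank two, the projection to $K$ has fibers of dimension one in $\mathcal G_1$ and two in $\mathcal G_2$. Lemma 4 applies there. It suffices to show that the nonhyperbolic modes with $\operatorname{rank}(K+Z(\lambda))\le1$ have codimension at least two.

In $\mathcal G_1$, fix $(\lambda,v)$. Then $K+Z(\lambda)$ varies among the real matrices annihilating $v$, and the rank condition has codimension two.

In $\mathcal G_2$, the rank condition implies $\det\operatorname{Im}Z(\lambda)=0$. This determinant is nonzero at small imaginary $\lambda\neq0$, so $\lambda$ is confined to a set of dimension at most one. We need one further codimension for all but finitely many such $\lambda$. Put $q=\operatorname{Re}v\times\operatorname{Im}v$.

If $Z(\lambda)$ is not real, then $(K+Z(\lambda))\bar v=2j\operatorname{Im}Z(\lambda)\bar v\ne0$ for generic $v$. Since $Kq$ is a free real vector, the rank is generically two.

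If $Z(\lambda)$ is real, then $K=-Z(\lambda)+t\,bq^\top$ for some real $b$ and $t$. Discard the finitely many $\lambda$ with $\det(L(\lambda)-L(j\nu))=0$ for an irregular $\nu$. Put $N(s)=I-L(s)Z(\lambda)$. Then $\Delta_K=\Delta_0+t\Delta_1$, where
$$\Delta_0=s^3\det(sI-A)\det N,\qquad\Delta_1=s^3\det(sI-A)\,q^\top\operatorname{adj}(N)Lb .$$

Any imaginary root of $\Delta_0$ occurs at a regular frequency. There $\operatorname{Im}N$ is invertible, so $N$ has rank at least two and $\operatorname{adj}(N)L\ne0$. Thus, for generic $(q,b)$, the two polynomials have no common imaginary root.

Also, $\Delta_1/\Delta_0=q^\top(Z(s)-Z(\lambda))^{-1}b$. For generic $(q,b)$ this is not real on the whole imaginary axis, and so is real at only finitely many of its points. Hence $K$ is hyperbolic for all but finitely many $t$. This also proves the last assertion. ∎

**Lemma 9.** If one mode in a component of $\mathcal G_i$ is captured, so is every mode with hyperbolic gain in that component.

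*Proof.* Fix a mode $\mu_0=(K_0,\lambda_0,v_0)$ with admissible gain. By Lemma 8, it suffices to transfer capture from $\mu=(K,\lambda,v)$ to $\mu'=(K',\lambda',v')$ when both are close to $\mu_0$ and have hyperbolic gains. Choose a Euclidean norm in which $|\xi_{\mu_0}(t)|=\rho(t):=\mathrm e^{t\operatorname{Re}\lambda_0}$.

*Steering.* Let $f_0$ be the bridge (9), with its transition between the radii $\rho(2/3)$ and $\rho(1/3)$. Add to it a smooth open-loop input $u(t)$ supported in $[1/3,2/3]$. By controllability, some finite-dimensional space of these inputs is mapped isomorphically onto the state space by the endpoint map of $(M(K_0),\mathcal B)$. The implicit function theorem thus provides a $C^1$-small input joining any state near $X_{\mu_0}(0)$ to any state near $X_{\mu_0}(1)$.

The resulting solution is $C^1$-close to $X_{\mu_0}$ on $[0,1]$. So $t\mapsto|\xi(t)|$ has a smooth inverse $\tau$ with uniformly bounded derivative. The static feedback
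$$f_2(\xi)=f_0(\xi)+u(\tau(|\xi|)),$$
with the last term extended by zero, produces the same solution. It equals $K'\xi$ for $|\xi|\ge\rho(1/4)$ and $K\xi$ for $|\xi|\le\rho(3/4)$. By Lemma 6 it is clean.

Choose the endpoints $X_{\mu'}(0)$ and $X_\mu(1)$. The solution then equals $X_{\mu'}$ for $t\le0$ and $X_\mu$ for $t\ge1$, since these arcs stay in the respective linear regions.

*Matching.* Let $f_1$ capture $\mu$, with solution $X_1$. Insert it into $f_2$ at the scale
$$r=\mathrm e^{T\operatorname{Re}\lambda},\qquad T\text{ large},\quad T\operatorname{Im}\lambda\in2\pi\mathbb Z .$$
Since $rX_\mu(t-T)=X_\mu(t)$, the solution above continues as $rX_1(t-T)$ and tends to the origin. The resulting bridge is clean by Lemma 5. ∎

A volume argument supplies the first captured mode.

**Lemma 10.** Let $K\in\mathcal U$ be hyperbolic. Suppose $M(K)$ has a simple negative eigenvalue $\lambda\notin\mathcal Z$ strictly to the left of all its others. Then some line mode $(K,\lambda,v)$ is captured.

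*Proof.* Let $f_1$ be a clean bridge from $I$ to $K$. The divergence of (4) is $\operatorname{tr}A<0$. The basin of the origin is open and invariant, so it has infinite volume. By observability, $\xi$ is unbounded on it.

For each small $r$, the feedback $rf_1(\cdot/r)$ therefore has a solution tending to zero with $|\xi(0)|=1$ and $|\xi(t)|\le1$ for $t\ge0$. The initial states $X_r$ are bounded, again by observability. Pass to a sequence with $X_r\to X_*$.

Let $\ell$ be a real left eigenvector for $\lambda$. Choose $b$ with $\ell\mathcal Bb=1$, and $\sigma=\pm1$ with $\sigma\ell X_*\ge0$. Let $\psi\ge0$ be smooth and positive exactly on $(1,2)$. For small $\eta>0$, the bridge
$$f_2=K\xi-\sigma\eta\psi(|\xi|)b$$
is clean. For any bridge $f$ to $K$,
$$\lim_{t\to-\infty}\mathrm e^{-\lambda t}\ell X(t)=\ell X(0)-\int_{-\infty}^0\mathrm e^{-\lambda t}\ell\mathcal B\,(f(\xi)-K\xi)\,dt .\tag{10}$$

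Under $f_2$, the solution through $X_*$ visits $1<|\xi|<2$ at negative times. Otherwise it would be a nonzero bounded complete solution of a hyperbolic linear system. So (10) is nonzero for this solution. By dominated convergence, it is also nonzero for $X_r$ under the feedback $f_r$ of Lemma 5, when $r$ is small.

Fix this clean bridge and its solution $X$, which tends to the origin. Since $\lambda$ is strictly leftmost, $\mathrm e^{-\lambda t}X(t)$ tends to an eigenvector as $t\to-\infty$. This defines a line mode $\mu$, and $\mathrm e^{\lambda T}X(t-T)\to X_\mu(t)$ uniformly on $[1,\infty)$ as $T\to\infty$.

Use the steering construction, with $K'=K$, to join $X_\mu(0)$ to $\mathrm e^{\lambda T}X(1-T)$. The correction tends to zero in $C^1$ and is supported in a fixed annulus. The last assertion of Lemma 5, at scale $\mathrm e^{\lambda T}$, shows that $\mu$ is captured. ∎

Fix a small $\epsilon>0$ and put $v_*=-a_1+ja_2$. For $\lambda\notin\mathcal Z$, define the real gain $K_\lambda\in\mathcal U$ by
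$$K_\lambda v_*=-Z(\lambda)v_*,\qquad K_\lambda a_3=-Z(\epsilon)a_3 .$$
The gain $K_{-\epsilon}$ is $O(\epsilon)$, and its three small eigenvalues are $-\epsilon,-\epsilon,\epsilon$. It is therefore hyperbolic.

**Proposition 2.** The mode $\mu_*=(K_{-\epsilon},-\epsilon,v_*)$, for which $\xi_{\mu_*}(t)=-\mathrm e^{-\epsilon t}a_1$, is captured.

*Proof.* Consider $\hat K=K_{-\epsilon}+t\,ba_1^\top$. Its characteristic polynomial is affine in $t$, and depends on $t$ for a suitable $b$ because $\det L\not\equiv0$. As $|t|\to\infty$, some number $k\ge1$ of roots are asymptotic to the $k$th roots of a nonzero real multiple of $t$. The others stay bounded.

For the appropriate sign and large $|t|$, there is thus a simple, strictly leftmost real root $\lambda_1\notin\mathcal Z$. Its vector $v$ in (5) has $a_1^\top v\ne0$, since $\lambda_1$ is not an eigenvalue of $M(K_{-\epsilon})$. Also $\hat Ka_3=-Z(\epsilon)a_3$, so $\hat K\in\mathcal U$.

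The line modes $(K,\lambda_1,v)$ with $v\notin\mathbb Ra_3$ and $Ka_3=-Z(\epsilon)a_3$ form an affine bundle over a connected base. They therefore lie in one component of $\mathcal G_1$. Lemma 10, applied to a hyperbolic gain close to $\hat K$, gives a captured mode in this component. The component also contains $(K_{\lambda_1},\lambda_1,-a_1)$.

By Lemma 8, there is a plane mode $(K,\lambda,v)$ close to $(K_{\lambda_1},\lambda_1,v_*)$ with $\lambda$ real and $K$ hyperbolic. Its solution is that of the line mode $(K,\lambda,\operatorname{Re}v)$, so it is captured by Lemma 9.

Finally, the plane modes $(K_\lambda,\lambda,v_*)$ form a connected set as $\lambda$ ranges over the open left half-plane minus $\mathcal Z$. Lemma 9 shows that $\mu_*$ is captured. ∎

### 4.4 Embedding in a Uniform Drift

Put $w=-G^{-1}a_1$ and $z_w=-A^{-1}Bw$, so that $Cz_w=a_1$.

**Proposition 3.** There are a clean feedback $f$ and a radius $\rho_0$ such that $f=\xi$ near the origin, $f=w$ for $|\xi|\ge\rho_0$, and $(-\rho_0a_1,z_w)$ lies in the basin of the origin. Minimality is not required.

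*Proof.* Choose a smooth function $\alpha$ whose only zeros are $0$ and $1$, with $\alpha(x)=-x$ near $0$, $\alpha(x)=x-1$ near $1$, and $\alpha(x)=1$ for $|x|\ge2$. Let $\psi$ be a compactly supported cutoff with values in $[0,1]$, equal to one on $|\xi|\le3$. Define
$$F(\xi)=(1-\psi(\xi))a_1+\psi(\xi)\,(\alpha(\xi_1),-\xi_2,\xi_3).$$

A bounded complete orbit of $F$ with $\xi_3\ne0$ would have $\int_0^\infty\psi\,dt<\infty$, and then $\xi_1\to\infty$. Reversing time similarly excludes $\xi_2\ne0$. Thus bounded complete orbits lie on the first axis, and the only chain transitive sets are the equilibria $0$ and $a_1$.

Let $x(\tau)$ solve $x'=\alpha(x)$, with $x=-\mathrm e^{-\tau}$ for large $\tau$. Let $d(s)$ be a real common denominator of $Z(s)$ and $(sI-A)^{-1}BZ(s)$, with $d(0)=1$. Reading $s$ as $d/dt$, apply polynomial operators to $y(t)=x(\epsilon t)a_1$:
$$\xi^*=d\,y,\qquad z^*=-[d\,(sI-A)^{-1}BZ]\,y,\qquad u^*=-[d\,Z]\,y .$$
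This is an exact solution of (4) with input $u^*$, and $\xi^*$ lies on the first axis. For sufficiently negative $t$, it has $u^*=\epsilon w$ and $z^*=\epsilon z_w$. For large $t$, it is a time shift of $X_{\mu_*}$. For small $\epsilon$, its coordinate $\xi_1^*$ has positive derivative.

We realize this solution by a feedback $f_2=-\epsilon G^{-1}F_\epsilon$, making two changes to $F$.

1. Since $-\epsilon^{-1}GK_{-\epsilon}=\operatorname{diag}(-1,-1,1)+O(\epsilon)$, a cutoff linear term of size $O(\epsilon)$ makes $f_2=K_{-\epsilon}\xi$ on a fixed neighborhood of the origin.
2. The remaining mismatch between $-\epsilon^{-1}Gu^*$ and this modified field at $\xi^*$ is $O(\epsilon)$ in $C^1$ as a function of $\tau=\epsilon t$. It vanishes outside a fixed compact interval. Express it as a function of $\xi_1^*$, multiply by a cutoff in $(\xi_2,\xi_3)$, and add it.

Thus $F_\epsilon=F+O(\epsilon)$, and the change is supported in a fixed compact set away from $a_1$.

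By (7), the compact invariant sets for $f_2$ are uniformly bounded and have $z=O(\epsilon)$. By (6), their dynamics in the time $\tau$ converge to those of $F$. Lemma 1(d) shows that each chain transitive set is close to $(0,0)$ or $(a_1,0)$ when $\epsilon$ is small. Near these points the system is affine, and it is hyperbolic and unstable by the low-gain spectrum. So $f_2$ is clean.

Fix such an $\epsilon$ and insert the bridge of Proposition 2, matching solutions as in Lemma 9. Rescale by $1/\epsilon$. The resulting feedback is clean and equals $w$ outside some ball of radius $\rho_0$. A solution equal to $(ta_1,z_w)$ for $t\le-\rho_0$ tends to the origin.

For a nonminimal realization, use Lemma 3. The state $z_w$ lies in the controllable subspace, and the unobservable part of the solution tends to zero with the rest. ∎

### 4.5 Stability Analysis on SO(3)

**Theorem 1.** Consider (2), and suppose that $M(I)$ is Hurwitz.

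1. If $A$ has an eigenvalue with positive real part, then for every error vector a nonempty open set of initial states gives unbounded solutions.
2. If $A$ is Hurwitz and Assumption 1 holds, there is an error vector, polynomial in the entries of $R$, for which $(I,0)$ is AGAS and locally exponentially stable. Its supremum norm can be made arbitrarily small. With this error vector fixed, both stability properties persist under all sufficiently small changes of $(A,B,C)$.

*Proof.* For part 1, let $\ell A=\lambda\ell$ with $\ell\ne0$ and $\operatorname{Re}\lambda>0$. Then
$$\tfrac d{dt}|\ell z|\ge\operatorname{Re}\lambda\,|\ell z|-|\ell B|\sup|e|,$$
so $|\ell z|$ diverges whenever it starts large enough. We prove part 2 in four steps.

*Step 1: the error vector.* Take $f$ and $\rho_0$ from Proposition 3. Let $\psi$ be smooth, zero near the origin, and one for $|\xi|\ge\rho_0$. For small $r>0$, put
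$$\beta=r^{3/4},\qquad\Gamma=R^\top a_1,\qquad p=a_1\times\Gamma,\qquad\mathcal O=\{\exp(r\xi^\times):|\xi|\le\rho_0\}.$$
Define
$$e(R)=\begin{cases}rf(\xi)-\beta\psi(\xi)G^{-1}p,&R=\exp(r\xi^\times)\in\mathcal O,\\ rw-\beta G^{-1}p,&R\notin\mathcal O.\end{cases}\tag{11}$$
This is an error vector with $\sup|e|=O(\beta)$. In the scaled coordinates $(\xi,z/r)$, system (2) converges in $C^1_{\rm loc}$ to (4) as $r\to0$. Constants below are independent of $r$.

*Step 2: alignment of the first axis.* Put $\zeta=z-rz_w$. Outside $\mathcal O$,
$$\dot\Gamma=\Gamma\times(ra_1+C\zeta),\qquad\dot\zeta=A\zeta-\beta BG^{-1}p .\tag{12}$$
Let $h=1-a_1\cdot\Gamma$, so that $|p|^2=h(2-h)$. Then
$$\frac d{dt}\big(h+p\cdot CA^{-1}\zeta\big)=-\beta|p|^2+\dot p\cdot CA^{-1}\zeta,\qquad|\dot p|\le r|p|+|C\zeta| .$$
Let $A^\top P+PA=-kI$, with $k$ large and fixed, and set
$$W=h+p\cdot CA^{-1}\zeta+\zeta^\top P\zeta .$$
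This function lies between two positive multiples of $h+|\zeta|^2$. For small $r$, Young's inequality gives, outside $\mathcal O$,
$$\dot W\le-\tfrac12\beta|p|^2-|\zeta|^2 .\tag{13}$$

Let $S$ be chain transitive. On $S$ we have $z=O(\beta)$, so $W\le c\beta^2$ at its points over $\mathcal O$. By Lemma 1(b) and (13), either $W\le c\beta^2$ on all of $S$, or $S$ is the periodic orbit $\{\Gamma=-a_1,\ \zeta=0\}$, on which $W=2$.

The transverse linearization of this orbit is the linearization of (12) at $(-a_1,0)$. The quadratic part of $W-2$ takes negative values and, by (13), has negative definite derivative. The inertia theorem [17] shows that the linearization is hyperbolic and unstable. So this orbit is thin.

*Step 3: capture.* Suppose now that $W\le c\beta^2$ on $S$. Then $\beta|p|\le cr^{3/2}$, so $e$ and $z$ are $O(r)$ on $S$. During an interval $[0,t]$ spent outside $\mathcal O$, (12) gives $|\zeta(t)|\le cr\,\mathrm e^{-t/c}+cr^{3/2}$. In the rotation-angle metric, which is bi-invariant,
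$$\operatorname{dist}\big(R(t),R(0)\exp(rt\,a_1^\times)\big)\le\int_0^t|C\zeta|\le cr+cr^{3/2}t .\tag{14}$$

An excursion outside $\mathcal O$ of duration $T\le\pi/r$ therefore satisfies $rT\le2r\rho_0+cr+cr^{3/2}T$. Hence $T\le c$. If all excursions in $S$ are of this kind, $S$ lies in a fixed compact region of the scaled coordinates. By Lemma 2(c), it is then the desired equilibrium or is thin.

Otherwise, some orbit in $S$ stays outside $\mathcal O$ for time $\pi/r$. Since $h$ is small, (13) gives $\dot W\le-c\beta W$. After that time, and until the orbit next meets $\mathcal O$,
$$W\le c\exp(-r^{-1/4}/c).$$
Thus $\zeta$, and the distance of $R$ from the subgroup $\{\exp(\theta a_1^\times)\}$, are smaller than every power of $r$.

By the first inequality in (14), the orbit meets $\mathcal O$ within a further time $2\pi/r$. Its scaled velocity is $a_1+o(1)$, so it enters at the scaled state $(-\rho_0a_1,z_w)+o(1)$. By Proposition 3 and Lemma 2(c), it converges to $(I,0)$. Lemma 1(b) then gives $S=\{(I,0)\}$, so such an excursion cannot occur.

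For small $r$, the flow is therefore clean. Every forward orbit is bounded, because $A$ is Hurwitz and $e$ is bounded. Lemmas 1(a) and 2(a) give AGAS. Local exponential stability follows from the linearization $M(I)$.

*Step 4: robustness and polynomial approximation.* Perturb $(A,B,C)$ slightly, and perturb $e$ slightly in $C^1$ while keeping $e(I)=0$. Forward orbits remain bounded, and compact invariant sets remain in a fixed compact region. By Lemma 2(c), the flow remains clean, so AGAS persists.

By the Weierstrass theorem, (11) has arbitrarily good $C^1$ approximations $\tilde e$ that are polynomial in $R$. Let $E$ be the derivative of $\tilde e(\exp\xi^\times)$ at $\xi=0$. Then
$$\tilde e-\tilde e(I)+(I-E)e_R$$
is a polynomial error vector that is $C^1$-close to (11). Its flow is clean, so the same robustness argument applies to it. ∎

**Corollary 1.** Fix the inertia $J$ and the order $n\ge0$. Outside a null set of compensator matrices, a stabilizing compensator is geometrizable if and only if $A$ is Hurwitz.

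*Proof.* The compensator matrices correspond linearly and bijectively to pairs $(A,B)$. The matrices $A$ with an eigenvalue on the imaginary axis form a null set. For Hurwitz $A$,
$$\operatorname{Im}L(j\nu)=-\nu^{-1}CA(A^2+\nu^2I)^{-1}B .$$
The matrix multiplying $B$ has rank three. So $\operatorname{Im}L(j\nu)=0$ imposes nine independent conditions on $B$, and the union over $\nu$ has codimension at least eight. Assumption 1 holds outside this union, and Theorem 1 applies. ∎

**Remark 2.** The error vector depends on the compensator and need not be a gradient. The proof does not bound its degree, the settling time, the robustness margin, or the size of the region where the response is nearly linear.

### 4.6 Gradients of Configuration Error Functions

Under stronger hypotheses, a reweighted chordal vector suffices. Let $\theta\in[0,\pi]$ be the rotation angle of $R$.

**Theorem 2.** Suppose that $A$ is Hurwitz, $G+G^\top>0$, and $M(kI)$ is Hurwitz for every $k\in(0,1]$. Then there is a smooth positive function $\kappa$, equal to $1$ near $0$ and constant near $\pi$, such that $e=\kappa(\theta)e_R$ makes $(I,0)$ AGAS. This vector is the gradient of the configuration error function $\Psi=\int_0^\theta\kappa(s)\sin s\,ds$. Assumption 1 is not needed.

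*Proof.* First use the feedback $\epsilon e_R$, and set
$$V=\tfrac12\operatorname{tr}(I-R)-e_R\cdot CA^{-1}z+z^\top Pz,$$
with $P$ large as in Step 2. The first two terms have derivative $-\epsilon e_R^\top Ge_R-\dot e_R\cdot CA^{-1}z$, and $|\dot e_R|\le|Cz|$. For small $\epsilon$,
$$\dot V\le-c\epsilon|e_R|^2-|z|^2 .$$
By Lemma 1(b), every chain transitive set is $\{(I,0)\}$ or lies in the surface of equilibria $\Pi=\{\theta=\pi,\ z=0\}$.

At $\exp(\pi q^\times)$, with $|q|=1$, the linearization is $M(-\epsilon qq^\top)$. It has two zero eigenvalues along $\Pi$ and one positive eigenvalue $\epsilon q^\top Gq+o(\epsilon)$. The rest are stable. By the stable manifold theorem for compact normally hyperbolic manifolds [11, Theorem 4.1], the orbits that remain near $\Pi$ lie in a hypersurface. Fix such an $\epsilon$.

Lemmas 3, 5 and 6, applied to finitely many bridges (9) between scalar gains, give a clean bridge $\kappa_0(|\xi|)\xi$ from $I$ to $\epsilon I$, with $\kappa_0>0$. Set $\kappa(\theta)=\kappa_0(\theta/r)$. This changes $\epsilon e_R$ by $O(r)$, and only where $\theta\le cr$.

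By Lemma 1(d), for small $r$ each chain transitive set is close to $\Pi$ or to $(I,0)$. In the first case the dynamics near it are unchanged, so it lies in $\Pi$. In the second case, a quadratic Lyapunov function for $M(\epsilon I)$ confines it to an $O(r)$ neighborhood of $(I,0)$. In scaled coordinates, Lemma 2(c) then shows that it is the desired equilibrium or is thin. The initial states attracted to $\Pi$ or to thin sets form a null set. ∎

## 5 Case Study

In all three examples $J=I$, so that $\dot\omega=u$.

### 5.1 Failure of the Chordal Error Vector

Let $u=-\omega-K_Pe$ with $K_P=I-4a_1a_2^\top$. The linearized closed loop has characteristic polynomial $(s^2+s+1)^3$. With $e=e_R$, the characteristic polynomial at $(\exp(\pi q^\times),0)$ is
$$s^2(s+1)^2(s^2+s-q^\top K_Pq).$$
For $q=(a_1+a_2)/\sqrt2$ we have $q^\top K_Pq=-1$. A patch of undesired equilibria is thus normally attracting, and AGAS fails.

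However, $A=-I$, and $L(j\nu)=K_P/(j\nu(j\nu+1))$ is never real. By Theorem 1, a different error vector gives AGAS with the same gains.

### 5.2 A Conditionally Stable Compensator

Let
$$u=-10\omega-25\frac{(s+1)^2}{(s+0.1)^2}\,e,\qquad L(s)=\frac{25(s+1)^2}{s(s+10)(s+0.1)^2}\,I .$$
For $g>0$, the Routh criterion shows that $M(gI/25)$ is Hurwitz exactly when
$$16.4g^2-62.416g+2.0402>0 .$$
This holds at the design value $g=25$ and fails at $g=1$. Since $\det(K-I/25)$ has opposite signs at $K=I$ and $K=0$, every path of matrix gains from $I$ to low gain loses stability.

The LMIs of [1, Corollary 1] are infeasible here. Their Lyapunov inequalities use only $\dot\Psi=e\cdot\omega$, $\Psi\ge|e|^2/2$ and $|\dot e|\le|\omega|$. These hold in (4) for $e=\xi/25$ and $\Psi=|\xi|^2/50$, so feasibility would imply stability at $g=1$.

The rate loop has poles $-10$ and $-0.1$. The phase crossovers are the two simple positive roots of $8.2\nu^4-6.28\nu^2+0.1=0$. At them, $L(j\nu)=-50I/(10.2\nu^2-0.1)$ takes distinct values. Assumption 1 holds, so the compensator is geometrizable.

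### 5.3 A Compensator That Cannot Be Geometrized

Let $u=-4\omega-7e-8x_K$ and $\dot x_K=x_K+e$. Every eigenvalue of the linearized closed loop equals $-1$, but $A$ has the eigenvalue $1$. By Theorem 1, no error vector gives AGAS.

## 6 Conclusion

For the architecture of [1], and outside a null set of stabilizing compensators, stability of the rate loop is necessary and sufficient for almost global stabilization by a memoryless error vector. Neither passivity nor tolerance of all gain reductions is required, and no controller state is added.

Theorem 1 leaves two exceptional classes undecided. The first consists of rate loops whose rightmost poles lie on the imaginary axis, as when the compensator integrates $e$ alone or uses no rate feedback. The second consists of loops that violate Assumption 1, apart from those covered by Theorem 2. It also remains open whether gradient error vectors suffice for conditionally stable designs, and what settling times can be achieved.
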